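# Deep Sets with One Spare Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of $n$ points in dimension $d$ has $nd$ degrees of freedom. We study when a *prescribed* encoder $\phi$ with as few as $nd+1$ features determines almost every such set through the sum $\sum_i\phi(x_i)$.

For scalar elements and $n\ge2$, we settle this for all analytic encoders with at least $n+1$ features that are linearly independent modulo constants. The only obstruction is a pair of arcs whose encodings are translates of each other. For algebraic encoders in any dimension that have no such complex arcs, we show that a Jacobian and Hessian test at a single set certifies global recovery of almost all sets.

We then locate the threshold for multivariate power sums. For $d\le3$ and every $D\ge3$, the power sums of degree at most $D$ determine almost every point cloud as soon as they outnumber its coordinates. The same holds in every dimension, and on every irreducible affine variety, when $D$ is large enough. Recovery fails when there are fewer power sums than coordinates. The case of equality is left open.

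## 1 Introduction

Zaheer et al. [1] represent a function on sets as $\rho\big(\sum_i\phi(x_i)\big)$. For real scalars, their proof rests on the fact that the first $n$ power sums determine $n$ numbers. For vectors they obtain approximation by symmetric polynomials, and in experiments they learn $\phi$. This leaves a basic question: *which encoders preserve the set?*

Later work has mostly asked how wide *some* encoder must be. To preserve all sets, a continuous encoder needs width at least $nd$, and $2nd+1$ random analytic features suffice [2, 3]. To preserve almost all sets, $nd+1$ random features suffice [4]. Results about random features do not cover a given encoder, such as a trained network or the monomials up to a given degree. For a given encoder, the Jacobian shows whether nearby sets are distinguished. The difficulty is to exclude a second, distant set with the same sum.

We show that one feature beyond the parameter count can exclude it. The spare feature provides a linear combination of features that is critical at every element of the set. Generically, a second set with the same sum consists of critical points of the same function. All elements share one encoder, so these critical points are related by analytic continuation, and this rules out the collision.

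**Main contributions.**

1. We characterize the analytic encoders of scalars, with at least $n+1$ independent features, that preserve almost every set (Theorem 2).
2. For algebraic encoders in any dimension without parallel arcs, we prove a local certificate of global recovery that applies down to width $nd+1$ (Theorem 3).
3. We show that power sums pass this certificate whenever they outnumber the coordinates. This holds in all degrees $D\ge3$ for $d\le3$, and in all large degrees otherwise (Theorem 5).

## 2 Recovering a Set from Its Sum

### 2.1 Problem Definition

Let $\Omega$ be a $d$-dimensional domain and $\phi=(\phi_1,\dots,\phi_k)$ an encoder on $\Omega$. For $X=(x_1,\dots,x_n)$, put
$$\Phi_n(X)=\sum_{i=1}^n\phi(x_i).$$

**Property 1.** *A tuple $X$ is **recoverable** if every $Y\in\Omega^n$ with $\Phi_n(Y)=\Phi_n(X)$ is a permutation of $X$.*

The competitor $Y$ ranges over all tuples, including distant and degenerate ones.

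There is one evident source of collisions. We say that $\phi$ has **parallel arcs** if there is a nonconstant analytic arc $t\mapsto(x(t),y(t))$, with $x(t)\ne y(t)$, along which $\phi(x(t))-\phi(y(t))$ is constant. In that case
$$\phi(x(s))+\phi(y(t))=\phi(y(s))+\phi(x(t)).\tag{1}$$
On a complex domain, arcs are holomorphic.

An encoder on a subset of a vector space has no parallel arcs if its features span all linear and quadratic monomials modulo constants. Indeed, $\phi(x)-\phi(y)$ then determines $u=x-y$ and
$$xx^{\mathsf T}-yy^{\mathsf T}=xu^{\mathsf T}+ux^{\mathsf T}-uu^{\mathsf T}.$$
When $u\neq0$, these determine $x$ and $y$.

### 2.2 Structure

We begin with **scalar** elements, the setting of the continuous representation theorem in [1].

**Theorem 2.** *Let $n\ge2$, let $\Omega\subseteq\mathbb R$ be an open interval, and let $\phi:\Omega\to\mathbb R^k$ be analytic. Suppose that $n+1$ of its features are linearly independent modulo constants. Then almost every $X\in\Omega^n$ is recoverable if and only if $\phi$ has no parallel arcs.*

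The theorem applies to networks of any depth with analytic activations, and it requires no randomness in the weights. It is false with $n$ in place of $n+1$.

Next we consider **vector** elements. Let $\Omega$ be an irreducible complex affine variety of dimension $d\ge1$, and let $\phi:\Omega\to\mathbb C^k$ be a regular map. We call such an encoder *algebraic*. After complexification, this covers polynomial and rational networks and Fourier features with integer frequencies.

A property holds for a *general* tuple if it holds outside a proper algebraic subset. For encoders on $\mathbb R^d$, it then holds for almost every real tuple.

For a linear functional $\xi$ on $\mathbb C^k$, write $f_\xi=\xi\circ\phi$. We say that $\phi$ **passes the test at size $n$** if there are a tuple $X$ of $n$ smooth points and a functional $\xi$ such that:

- the Jacobian $D\Phi_n(X)$ has rank $nd$;
- each $x_i$ is a critical point of $f_\xi$ with nonsingular Hessian.

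Thus $\xi$ is a left null vector of the Jacobian. One spare feature makes room for it.

**Theorem 3.** *Let $\phi$ be an algebraic encoder with no complex parallel arcs. If $\phi$ passes the test at size $n$, then a general $X\in\Omega^n$ is recoverable.*

The proofs are in Appendices A and B. Appendix D shows that neither the Hessian condition nor the condition on arcs can be dropped.

### 2.3 Related Results

**Translation manifolds.** Lie and Wirtinger showed that hypersurfaces that are sums of curves in two essentially different ways come from algebraic curves; see [5]. Their examples produce collisions between *different* encoders at width $n+1$, so sharing the encoder is essential in Theorem 2. Our proof uses the converse of Abel's theorem [6, 7], which underlies their classification.

**Tensor identifiability.** Allowing each summand an unknown weight leads to secant varieties. In that setting, Chiantini and Ciliberto [8] derive uniqueness from isolated contact with a tangent hyperplane, and [9] gives a Hessian test. Theorem 3 is modelled on these criteria. Massarenti and Mella [10] derive uniqueness from full Jacobian rank with one more summand, assuming a nondegenerate Gauss map.

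These arguments vary the weights to turn a second decomposition into a curve of contact points. Sum pooling has no weights to vary, and uniqueness for generic weights says nothing about equal weights.

**Monodromy.** We obtain double transitivity from irreducibility, as in Harris [11]. That double transitivity forbids linear relations among conjugates is classical; see [12]. Krämer [13] relates the monodromy of Gauss maps to sums of subvarieties of abelian varieties. Forey, Fresán and Kowalski [14] study varieties without collisions between pairs, a condition that is also used to force large monodromy.

## 3 Deep Sets with a Fixed Encoder

### 3.1 Architecture

Once almost every set is recoverable, the encoder can be frozen and only the decoder depends on the task.

**Corollary 4.** *Let $\phi$ be a continuous encoder on an open subset of $\mathbb R^d$ for which almost every $n$-tuple is recoverable. Then every permutation invariant Borel function equals $\rho\circ\Phi_n$ almost everywhere, for some Borel function $\rho$. Under the hypotheses of Theorem 3, every invariant rational function is a rational function of $\Phi_n$.*

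*Proof.* Among lexicographically sorted tuples, choose a Borel set of full measure whose members are recoverable. On this set $\Phi_n$ is injective, and its inverse is Borel by the Lusin–Souslin theorem. Compose the target function with this inverse. For the last assertion, a generically injective morphism in characteristic zero is birational onto its image. Apply this to $\Omega^n/S_n\to\mathbb C^k$. ∎

### 3.2 Other Related Works

Lower bounds on the width needed for universality on *all* inputs appear in [2, 15]. Our results allow a null set of inputs and fix the encoder.

For $n+1$ univariate monomials, generation of the field of symmetric functions is the subject of Dvornicich and Zannier [16], and recovery is studied in [17]. We claim no priority for that case.

For multivariate moments with unknown generic weights, the sharp results are those of Alexander and Hirschowitz [18] and of Chiantini, Ottaviani and Vannieuwenhoven [19]. There each point costs $d+1$ parameters. Theorem 5 reaches set sizes at which that weighted problem has infinitely many solutions.

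## 4 Applications

### 4.1 Point Clouds and Power Sums

Let $\Omega\subseteq\mathbb C^m$ be an irreducible affine variety of dimension $d\ge1$. The *moment encoder of degree $D$* lists a basis of the polynomial functions of degree at most $D$ on $\Omega$, modulo constants. Denote its width by $k_D$. For $\Omega=\mathbb C^d$, the pooled features are the power sums $\sum_i x_i^\alpha$ with $1\le|\alpha|\le D$, and
$$k_D=\binom{D+d}{d}-1.$$

**Theorem 5.** *Suppose one of the following holds:*

- *(a) $\Omega=\mathbb C^d$ with $d\le3$, and $D\ge3$;*
- *(b) $\Omega=\mathbb C^d$ with $d\ge4$, and $D\ge d\cdot d!$;*
- *(c) $\Omega$ is arbitrary, and $D$ exceeds a constant depending on $\Omega\subseteq\mathbb C^m$.*

*If $nd<k_D$, a general $n$-tuple is recoverable from the moment encoder of degree $D$. If $nd>k_D$, a general $n$-tuple is not recoverable.*

The proof is in Appendix C. For point clouds in $\mathbb R^3$, the theorem gives the following guarantees.

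| Degree $D$ | 3 | 4 | 5 | 6 | 10 | 20 |
|---|---|---|---|---|---|---|
| Features $k_D$ | 19 | 34 | 55 | 83 | 285 | 1770 |
| Points recovered | 6 | 11 | 18 | 27 | 94 | 589 |

In contrast, recovering *every* cloud of $n$ points requires degree at least $n$, as collinear clouds show.

A general linear projection of an $nd$-dimensional variety to $\mathbb C^{nd+1}$ is birational onto its image. So for fixed $d$, there are polynomial encoders of width exactly $nd+1$ and degree $(1+o(1))(d\cdot d!\,n)^{1/d}$ that recover almost every cloud. This degree is asymptotically optimal, because every polynomial encoder of degree $D$ factors through the moment encoder.

### 4.2 Directions, Angles and Rotations

Part (c) applies to the complexifications of spheres, tori and rotation groups. For example, spherical harmonics of degrees $1,\dots,D$ give $D^2+2D$ features on $S^2$. For large $D$, their sums determine almost every set of $n$ directions whenever $2n<D^2+2D$.

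## 5 Summary

For analytic encoders of scalars with one spare independent feature, parallel arcs are the only obstruction to recovering almost every set. For algebraic encoders without parallel arcs, a test at one set certifies recovery in every dimension. In the ranges of Theorem 5, power sums pass this test as soon as there is a spare feature.

The results concern exact recovery and give no bound on conditioning. We leave open the case $nd=k_D$, the remaining degrees in dimensions $d\ge4$, and the extension of Theorem 3 to nonalgebraic encoders.

# Appendix

## A Proof of Theorem 2

We first show that, outside a null set, every collision belongs to a full family of collisions.

**Lemma 6.** *Let $O\subseteq\mathbb R^n$ be open and let $\Phi:O\to\mathbb R^k$ be analytic. Let $G\subseteq O$ be an open set of full measure on which $\Phi$ is an immersion. Then almost every $X$ has the following property. If $\Phi(Y)=\Phi(X)$, then $Y\in G$, and there is a local analytic diffeomorphism $h$ with $h(X)=Y$ and $\Phi\circ h=\Phi$.*

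*Proof.* In $\mathbb R^k$, "null" refers to $n$-dimensional Hausdorff measure. Since $\Phi$ is locally Lipschitz, $\Phi(O\setminus G)$ is null. Cover $G$ by countably many open sets on which $\Phi$ is an embedding, and call their images $Z_\alpha$.

Suppose $Z_\alpha$ and $Z_\beta$ have different germs at a common point. They have equal dimension, so the local equations of $Z_\beta$ do not all vanish identically on $Z_\alpha$ near that point. Hence $Z_\alpha\cap Z_\beta$ is null near it. By a countable covering, the set of all such points, over all $\alpha,\beta$, is null.

On $G$, the map $\Phi$ is locally bi-Lipschitz onto its image, so preimages of null sets are null. Thus, for almost every $X$, every $Y$ in the same fiber lies in $G$ and parametrizes the same germ as $X$. Take $h$ to be the change of parametrization. ∎

We use the following converse of Abel's theorem.

**Theorem 7** ([6, 7]). *Let $n\ge2$. Let $C_1,\dots,C_s$ be germs of smooth complex curves in $\mathbb P^n$ that meet a hyperplane $H_0$ transversally at distinct points. Let $\omega_a\not\equiv0$ be a holomorphic $1$-form on $C_a$, and put $p_a(H)=C_a\cap H$. Suppose that $\sum_ap_a^*\omega_a=0$ near $H_0$. Then the germs lie on an algebraic curve carrying a rational $1$-form that restricts to $\omega_a$ on each $C_a$.*

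**Proof of Theorem 2.** Suppose first that $\phi$ has parallel arcs. Both $x(t)$ and $y(t)$ are nonconstant, since $\phi$ is analytic and nonconstant. After restricting $t$, both are diffeomorphisms onto intervals. Then (1), with $s\ne t$, gives an open set of nonrecoverable pairs. Adding $n-2$ common elements gives an open set of nonrecoverable $n$-tuples.

Now suppose there are no parallel arcs. Let $\psi=(\psi_1,\dots,\psi_{n+1})$ be the independent features, and put
$$\gamma(x)=[\psi'(x)]\in\mathbb P^n$$
wherever $\psi'(x)\neq0$.

*Step 1: hyperplanes as coordinates.* Let $G$ be the set of tuples such that
$$\det\big(\psi'(x_1),\dots,\psi'(x_n),\psi''(x_i)\big)\ne0\quad\text{for all }i.$$
The values of $\psi'$ span $\mathbb R^{n+1}$. In particular, $\psi'(x)$ and $\psi''(x)$ are independent for some $x$, and other values of $\psi'$ complete them to a basis. So none of these determinants vanishes identically, and $G$ has full measure.

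For $X\in G$, the points $\gamma(x_i)$ span a hyperplane $H(X)$. The arcs of $\gamma$ around the $x_i$ are smooth and transversal to it. Consequently $X\mapsto H(X)$ is a local diffeomorphism, whose inverse intersects a hyperplane with these arcs.

Take $X$ as in Lemma 6. Suppose that $Y=h(X)$ has the same sum and is not a permutation of $X$. This remains true when $X$ is perturbed. Differentiating $\Phi_n\circ h=\Phi_n$ gives $H(Y)=H(X)$. We may therefore regard all $x_i$ and $y_j$ as analytic functions of $H$.

If $\gamma(x_i(H))=\gamma(y_j(H))$ identically, the two arcs coincide as germs, and we call them *matched*. After a perturbation of $H$, arcs that do not coincide meet $H$ at distinct points.

*Step 2: every arc is matched.* The $n$ arcs belonging to $X$ are distinct, as are those belonging to $Y$. If some arc is unmatched, there are therefore an unmatched $x_i$ and an unmatched $y_j$.

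Using $\gamma$ as a parametrization, put the form $d\psi_1$ on each arc belonging to $X$, and $-d\psi_1$ on each arc belonging to $Y$. Add the two forms on matched arcs, and discard any arc whose form becomes zero. Differentiating
$$\sum_l\psi_1(x_l(H))-\sum_l\psi_1(y_l(H))=0$$
and complexifying gives the hypothesis of Theorem 7. We obtain an algebraic curve and a rational form $\omega$ on it.

Let $\Gamma$ be the irreducible component that contains the arc around $x_i$. A homogeneous polynomial vanishing on $\Gamma$ vanishes on $\psi'(x)$ near $x_i$, and hence for all $x\in\Omega$. So $\Gamma$ contains the whole image of $\gamma$. That image is Zariski dense in $\Gamma$, so $\gamma^*\omega$ is a meromorphic form on $\Omega$.

This form equals $d\psi_1$ near $x_i$, and therefore everywhere. It also equals $-d\psi_1$ near $y_j$. Thus $\psi_1$ is constant, a contradiction.

*Step 3: matched arcs are parallel.* After reindexing, $\gamma(y_i)=\gamma(x_i)$ identically. So $y_i=h_i(x_i)$ for local analytic diffeomorphisms $h_i$, and
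$$\sum_i\big[\phi(x_i)-\phi(h_i(x_i))\big]=0.$$
The variables $x_i$ are independent, so each bracket is constant. Since $Y$ is not a permutation of $X$, we have $h_i(x_i)\ne x_i$ for some $i$. This gives parallel arcs, a contradiction. ∎

## B Proof of Theorem 3

Write $V=\mathbb C^k$, and let $T_x$ be the image of $D\phi(x)$ at a smooth point $x$. Call an $m$-tuple of smooth points *free* if $D\Phi_m$ has rank $md$ there. Equivalently, its spaces $T_{x_i}$ have dimension $d$ and are independent. The entries of a free tuple are distinct, and its subtuples are free.

The proof has two parts. We show that any two distinct points of a general collision form a free pair. We then construct an inner product in which all these pairs are equidistant.

### B.1 Collisions Consist of Free Pairs

**Lemma 8.** *Suppose that free $n$-tuples exist and that $\phi$ has no parallel arcs. For general $X$, every $Y$ with $\Phi_n(Y)=\Phi_n(X)$ satisfies the following.*

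1. *$Y$ is free, and $\sum_jT_{y_j}=\sum_iT_{x_i}$.*
2. *If $x_i\ne y_j$, the pair $(x_i,y_j)$ is free.*

*Proof.* The closure $Z$ of $\Phi_n(\Omega^n)$ is irreducible of dimension $nd$. The nonfree tuples form a proper closed subset of $\Omega^n$, so their image has dimension less than $nd$. Remove from $Z$ the closure of that image and the singular locus. Over the remaining open set $Z^\circ$, the map $\Phi_n$ is a local biholomorphism. Both sums in (1) equal the tangent space of $Z$, which proves (1).

The variety of pairs $(X,Y)$ with a common image in $Z^\circ$ is smooth of pure dimension $nd$. Outside a closed subset of smaller dimension, all the numbers $\dim(T_{x_i}\cap T_{y_j})$ are locally constant on it. Remove from $Z^\circ$ the closure of the image of that subset.

Now let $X$ and $Y$ lie over $z_0\in Z^\circ$, and extend them to local inverses $X(z)$ and $Y(z)$ of $\Phi_n$. The spaces $T_{x_i(z)}\cap T_{y_j(z)}$ form a holomorphic subbundle of the tangent bundle of $Z^\circ$ near $z_0$. Suppose it is nonzero, and let $z(t)$ be an integral curve through $z_0$ of a nonvanishing local section.

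Since $X(z)$ is free and $\dot z\in T_{x_i}$, only the entry $x_i$ moves along this curve. Likewise only $y_j$ moves. Hence
$$\frac{d}{dt}\phi(x_i)=\dot z=\frac{d}{dt}\phi(y_j).$$
If $x_i\ne y_j$, these are parallel arcs. So $T_{x_i}\cap T_{y_j}=0$, which proves (2). ∎

### B.2 Free Pairs Are Equidistant

Define
$$I_m=\{(X,\xi)\in\Omega^m\times V^*:\ X\text{ is free and }\xi|_{T_{x_i}}=0\text{ for all }i\},$$
and let $\pi_m:I_m\to V^*$ be the projection. The condition on $\xi$ says that each $x_i$ is a critical point of $f_\xi$.

When nonempty, $I_m$ is a vector bundle of rank $k-md$ over the free tuples. It is therefore smooth and irreducible of dimension $k$. Its tangent vectors $(v,\eta)$ are the solutions of
$$\operatorname{Hess}_{x_i}f_\xi(v_i,\cdot)+\eta\circ D\phi(x_i)=0,\qquad i=1,\dots,m.$$
So $\pi_m$ is a local biholomorphism exactly where all these Hessians are nonsingular. By generic smoothness,
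$$\phi\text{ passes the test at size }m\iff\pi_m\text{ is dominant.}\tag{2}$$

Suppose $\pi_1$ is dominant. It is then a finite covering over a dense Zariski open set $U\subseteq V^*$. For $\xi\in U$, let $\mathcal C(\xi)\subset\Omega$ denote its fiber.

**Lemma 9.** *For almost every $\xi\in U$, the rational vector space*
$$W=\operatorname{span}_{\mathbb Q}\{\phi(p):p\in\mathcal C(\xi)\}$$
*has a positive definite inner product with the following properties.*

1. *The value $\langle\phi(p),\phi(p)\rangle=a$ is the same for all $p\in\mathcal C(\xi)$.*
2. *The value $\langle\phi(p),\phi(q)\rangle=b$ is the same for all free pairs $(p,q)$ in $\mathcal C(\xi)$.*
3. *If such a pair exists, then $a>b$.*

*Proof.* Let $\mathcal G$ be the monodromy group of the covering. It is a finite group of permutations of $\mathcal C(\xi)$. It is transitive, because $\pi_1^{-1}(U)$ is irreducible and hence connected.

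The ordered pairs from $\mathcal C(\xi)$ also form a covering of $U$. Its free pairs form the subset $\pi_2^{-1}(U)$, which is empty or connected. Thus all free pairs in one fiber lie in a single $\mathcal G$-orbit.

On a small ball in $U$, write the fiber as $p_1(\xi),\dots,p_r(\xi)$ with holomorphic $p_s$. For $c\in\mathbb Q^r$, the function $\sum_sc_s\phi(p_s(\xi))$ vanishes either identically or only on a null set. There are countably many $c$. So for almost every $\xi$, each rational relation among the vectors $\phi(p_s(\xi))$ holds identically on the ball. Fix such a $\xi$.

By analytic continuation, the space of these relations is stable under $\mathcal G$. Hence $\mathcal G$ acts $\mathbb Q$-linearly on $W$, with $g\cdot\phi(p)=\phi(gp)$. Average any positive definite inner product on $W$ over $\mathcal G$. The two transitivity statements give (1) and (2).

For a free pair we have $\|\phi(p)-\phi(q)\|^2=2(a-b)$. If this were zero, then $\phi(p(\xi))=\phi(q(\xi))$ would hold throughout the ball. The map $\xi\mapsto p(\xi)$ is a submersion, since it is a local inverse of $\pi_1$ followed by the bundle projection. Differentiating would therefore give $T_p\subseteq T_q$, contradicting freeness. ∎

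### B.3 Conclusion

**Proof of Theorem 3.** The nonrecoverable tuples form a constructible set, by Chevalley's theorem. If the theorem fails, this set contains a dense Zariski open set $O\subseteq\Omega^n$. Shrink $O$ so that Lemma 8 holds on it.

By (2), $\pi_n$ is dominant. So is $\pi_1$, since the test passes to subtuples. The part of $I_n$ lying over $O$ is open and dense, so its image contains a dense Zariski open subset of $V^*$. We can therefore choose $(X,\xi)\in I_n$ with $X\in O$ and with $\xi$ as in Lemma 9.

Let $Y$ have the same sum as $X$ without being a permutation of it. By Lemma 8(1), every $y_j$ belongs to $\mathcal C(\xi)$, as does every $x_i$. Cancel the common entries and reindex. We obtain $2m$ distinct points, with $m\ge1$, such that
$$\sum_{i=1}^m\phi(x_i)=\sum_{j=1}^m\phi(y_j).$$
By Lemma 8, any two of these points form a free pair. Lemma 9 now gives
$$0=\Big\|\sum_{i=1}^m\phi(x_i)-\sum_{j=1}^m\phi(y_j)\Big\|^2=2ma+2m(m-1)b-2m^2b=2m(a-b)>0.$$
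This is a contradiction. ∎

## C Proof of Theorem 5

We need two interpolation theorems and a form of Bézout's inequality. A function has a *double zero* at a smooth point if both it and its differential vanish there.

**Theorem 10** (Alexander–Hirschowitz). *Suppose $N(d+1)\ge k_D+1$. In each of the following cases, no nonzero polynomial function of degree at most $D$ on $\Omega$ has double zeros at $N$ general points.*

1. *$\Omega=\mathbb C^d$, $D\ge3$, and $(d,D,N)$ is not one of $(2,4,5)$, $(3,4,9)$, $(4,4,14)$, $(4,3,7)$* [18].
2. *$D$ is sufficiently large in terms of $\Omega\subseteq\mathbb C^m$* [20].

Part 2 is the maximal rank theorem of [20], applied to double points on the projective closure of $\Omega$. For large $D$, the sections of $\mathcal O(D)$ there are exactly the polynomial functions of degree at most $D$.

**Lemma 11.** *Let $E$ be the common zero set in $\Omega$ of polynomials of degree at most $e$, where $e\ge1$. Then $E$ has at most $(\deg\Omega)\,e^{d-\sigma}$ irreducible components of dimension $\sigma$.*

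*Proof.* Intersect with a general affine subspace of codimension $\sigma$. Each component in question contributes its own isolated point to the section of $E$. The section of $\Omega$ has pure dimension $d-\sigma$ and degree $\deg\Omega$. On it, $d-\sigma$ general linear combinations of the polynomials still have these points as isolated zeros. Apply Bézout's inequality. ∎

On the smooth locus of $\Omega$, the critical points of a polynomial $f$ of degree at most $D$ are cut out by polynomials of degree at most some $e_D$. For $\Omega=\mathbb C^d$, we take $e_D=D-1$. In general we use minors of the Jacobian of $f$ together with generators of the ideal of $\Omega$. This gives $e_D=D+c$, where $c$ depends only on $\Omega$.

**Lemma 12.** *Suppose that $Nd<k_D$, that $N>(\deg\Omega)\,e_D^{\,d-1}$, and that the conclusion of Theorem 10 holds for $N$. Then the moment encoder passes the test at size $N$.*

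*Proof.* Write $k=k_D$, and let $r\le Nd$ be the maximal rank of $D\Phi_N$. Let $J$ consist of the pairs $(X,\xi)$ such that $X$ is a tuple of smooth points attaining this rank and $f_\xi$ is critical at every $x_i$. This is a vector bundle of rank $k-r\ge1$ over an irreducible base. Its dimension is $Nd+k-r$, and it is invariant under permutations of $X$.

Take a general $(X,\xi)\in J$. Then $f_\xi$ is nonconstant. By irreducibility and symmetry, the values $f_\xi(x_i)$ are either all equal or pairwise distinct. If they were all equal, subtracting that value would give a nonzero polynomial function with $N$ general double zeros. So they are pairwise distinct.

Again by irreducibility and symmetry, the critical set of $f_\xi$ has the same local dimension $\sigma$ at each $x_i$. Choose a component of dimension $\sigma$ through each of them. These components are distinct, because $f_\xi$ is constant on each. If $\sigma\ge1$, Lemma 11 gives
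$$N\le(\deg\Omega)\,e_D^{\,d-\sigma}\le(\deg\Omega)\,e_D^{\,d-1},$$
contrary to the hypothesis. Thus $\sigma=0$.

The projection $J\to V^*$ therefore has an isolated point in one of its fibers. So its image has dimension $\dim J=Nd+k-r$. This is at most $k$, which forces $r=Nd$. Hence $J=I_N$ and $\pi_N$ is dominant. Apply (2). ∎

**Proof of Theorem 5.** Suppose $nd>k_D$. Near a general tuple, $\Phi_n$ has constant rank less than $nd$. Its fibers there have positive dimension, so the tuple is not recoverable. The same argument applies over the reals.

For the other direction, put $N=\lfloor(k_D-1)/d\rfloor$. We check the hypotheses of Lemma 12. Since $Nd\ge k_D-d$, the inequality $N(d+1)\ge k_D+1$ holds whenever $N\ge d+1$.

For $\Omega=\mathbb C^d$, the inequality $N>(D-1)^{d-1}$ is equivalent to
$$\binom{D+d}{d}\ge d(D-1)^{d-1}+d+2.\tag{3}$$

- For $d=1$, this says $D\ge3$.
- For $d=2$, it says $D\ge2$.
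- For $d=3$, six times the left side minus six times the right side equals $(D-3)(D-4)(D-5)+18$. This is positive for every integer $D\ge3$.
- For $d\ge4$ and $D\ge d\cdot d!$, it follows from
$$\binom{D+d}{d}\ge\frac{(D+1)^d}{d!}>d(D+1)^{d-1}\ge d(D-1)^{d-1}+2d.$$

In all these cases $N>2^{d-1}\ge d$, so $N\ge d+1$. For $(d,D)=(2,4)$ and $(3,4)$ we have $N=6$ and $N=11$, and the exceptions with $d=4$ lie outside case (b). So Theorem 10(1) applies.

In case (c), $N$ grows like a positive multiple of $D^d$, whereas $(\deg\Omega)\,e_D^{\,d-1}=O(D^{d-1})$. Both required inequalities hold for large $D$, and Theorem 10(2) applies.

By Lemma 12, the encoder passes the test at size $N$, and hence at every size $n\le N$. Its features span all linear and quadratic monomials modulo constants, so it has no parallel arcs. Theorem 3 completes the proof. ∎

## D Examples

- **The spare feature is needed in Theorem 2.** Take $n=2$ and $\phi(x)=(x^2,x^3)$. This encoder is injective and has no parallel arcs, since its image lies on an irreducible cubic that no nonzero translation preserves. Along the unit circle from $(1,1)/\sqrt2$ through $(1,0)$ to $(1,-1)/\sqrt2$, the sum $x_1^3+x_2^3$ rises from $1/\sqrt2$ to $1$ and then falls to $0$. Scaling gives an open set of nonrecoverable pairs.

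- **The condition on arcs is needed in Theorem 3.** Let $n\ge2$, $a(t)=(t,\dots,t^{2n+1})$ and $\phi(u,v)=a(u)+2a(v)$. Choose $2n$ distinct numbers $u_i,v_i$, and a polynomial $p$ of degree $2n+1$ with $p(0)=0$ whose derivative vanishes at all of them. The Jacobian has rank $2n$ by the Vandermonde determinant, and $f_\xi=p(u)+2p(v)$ has nonsingular Hessian at each $(u_i,v_i)$. So the test is passed. Yet permuting the $v_i$ leaves the sum unchanged.

- **The Hessian condition is needed in Theorem 3.** Let $n=3$ and $\phi(u,v)=(u,u^2,u^3,u^4,v,uv,v^2)$. This encoder has width $nd+1$, has no parallel arcs, and has a Jacobian of full rank at a general triple. The sum determines the $u_i$. The vector $(v_1,v_2,v_3)$ is then confined only to the intersection of a line with a sphere, which in general has two points.
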